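# Incentivizing Exploration with Money and Secrecy

Claude

*Autonomous unpublished manuscript*

We consider a principal who learns about a Bayesian multi-armed bandit through a stream of myopic agents. She can influence them by paying them and by withholding what earlier agents observed. Frazier, Kempe, Kleinberg and Kleinberg determined what payments alone achieve: with a budget of $b\cdot\mathrm{OPT}$, the fraction of the optimal discounted reward OPT that can be guaranteed, over all instances and discount factors, is $2\sqrt b-b$. Secrecy alone guarantees no positive fraction.

We show that the two instruments together are exponentially more powerful. For arbitrary independent arms and Bayesian incentive-compatible recommendations, the best guarantee as $b\to0$ is
$$\frac{1+\ln L}{L}+O\Big(\frac{\ln^2L}{L^2}\Big),\qquad L=\ln(1/b).$$
The budget needed for a fraction $\rho$ of the optimum thus falls from about $\rho^2/4$ to $\rho^{(1+o(1))/\rho}$. Our bounds are explicit for every $b$: a budget of 1% secures more than half of the optimum, compared with 19% when the history is public. The mechanism runs the Gittins index policy with secret random delays. We also show that approaching the full optimum still requires $b=1$, but that this threshold drops to exactly $1/e$ if agents must accept an assignment before seeing it.

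Additional Key Words and Phrases: multi-armed bandits; incentives; information design; Gittins index

## 1. INTRODUCTION

A platform that learns from its users needs some of them to try options that look inferior. Two remedies have been studied extensively.

- *Money.* In the model of Frazier et al. [2014], all observations are public, and an agent is compensated for forgoing the arm that currently looks best.
- *Secrecy.* In the model of Kremer et al. [2014], only the principal sees past observations. An agent follows a recommendation because he cannot tell whether it is an experiment.

A retailer or a funding agency typically has both instruments. We ask how much exploration a given budget buys when both are used.

We keep the bandit model and the benchmark of Frazier et al. The arms are independent, rewards are non-negative, and time is discounted by a factor $\gamma$. OPT is the reward of a principal who pulls the arms herself. The one change is that the history is private. Each agent knows the prior, the mechanism and his exact position in the sequence. He is recommended an arm, offered a payment for pulling it, and remains free to pull any other arm. Section 2 gives the details.

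Call $(\rho,b)$ *achievable* if, for every instance and every $\gamma$, some mechanism obtains reward at least $\rho\cdot\mathrm{OPT}$ with payments at most $b\cdot\mathrm{OPT}$, both discounted and in expectation. Let $\rho^*(b)$ be the supremum of the achievable $\rho$. With a public history, the corresponding value is $2\sqrt b-b$ [Frazier et al. 2014, Theorem 1.1 with $\gamma\to1$].

One might expect secrecy to be useless in the worst case. If the arm with the best prior mean has a known reward, no unpaid agent will be the first to try anything else. Our main result shows that a very small budget changes this. For $\sigma\in[0,1]$, define
$$f_b(\sigma)=\sigma+\big(b(1-\sigma)\big)^{\sigma}-b\sigma(1-\sigma).$$

**THEOREM 1.1.** *Let $b\in(0,1)$ and $L=\ln(1/b)$.*

1. $\rho^*(b)\le\min_{\sqrt b\le\sigma\le1}\big\{\sigma+(b/\sigma^2)^\sigma-b\big\}$.
2. $\rho^*(b)\ge\min_{0\le\sigma\le1}f_b(\sigma)$.

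*Consequently, $\rho^*(b)=(1+\ln L)/L+O(\ln^2L/L^2)$ as $b\to0$.*

Table I shows that the gain is already large at moderate budgets.

| Budget $b$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| Public history | 0.53 | 0.19 | 0.062 | 0.002 |
| Private history, at least | 0.69 | 0.51 | 0.41 | 0.25 |
| Private history, at most | 0.93 | 0.69 | 0.53 | 0.32 |

*Table I. The fraction of OPT that can be guaranteed.*

To prove the theorem, we cut the optimal policy into *jobs*, each a run of pulls of one arm, and postpone each job by a secret delay. The distribution function of the delay grows exponentially. An agent who is recommended the arm may be early in the job and exploring, or he may be benefiting from a success in a job that started sooner. If the growth is slow enough, the second possibility pays for the first. Money is needed only because delays cannot be negative, so it replaces an exponentially small tail.

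The main difficulty is that a recommendation also carries information about all the *other* arms. We control this by setting the growth rate from the values of certain put options on the arms. The same option values let us bound the reward lost to waiting, with no dependence on the number of arms.

The proof also gives a guarantee for each individual instance. Let $s$ be the reward of always pulling the arm with the best prior mean.

**THEOREM 1.2.** *For every instance, every $b\in(0,1/5]$ and every $\delta>0$, some mechanism pays at most $b\cdot\mathrm{OPT}$ and obtains at least $(f_b(s/\mathrm{OPT})-\delta)\cdot\mathrm{OPT}$. In particular, this budget suffices for a reward of*
$$\mathrm{OPT}-s\ln(1/b).$$

The gain over $s$ therefore decays no faster than $b^{s/\mathrm{OPT}}$, and Lemma 3.1 shows that this exponent is the best possible.

Finally, we determine the price of the full optimum. Here it matters whether an agent sees the arm before agreeing to it. Under *blind assignment*, as with opaque travel offers, he either accepts the principal's undisclosed choice or picks an arm unaided. Let $\rho^\circ(b)$ be the analogue of $\rho^*(b)$ for this setting.

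**THEOREM 1.3.** *For every $b<1$, $\rho^*(b)<1$. In contrast, $\rho^\circ(b)=1$ if and only if $b\ge1/e$.*

### Related Work

The closest work is Frazier et al. [2014]. We take from it the benchmark, the hard instances, and the device of simulating a policy while ignoring what myopic pulls reveal. Our inequality (7) is a relative of the one in their censorship argument. Their model has been extended to agents who differ in their value for money [Han et al. 2015] or in their tastes [Chen et al. 2018], with the history remaining public.

Exploration through recommendations originates with Kremer et al. [2014] and Che and Hörner [2018]. Papanastasiou et al. [2018] study a discounted version. These papers treat two alternatives, and transfers have been considered as an extension in such models. For many arms, Mansour et al. [2020] and Sellke and Slivkins [2021] obtain regret and sample complexity bounds, and Cohen and Mansour [2019] find an optimal policy for a class of deterministic rewards. These guarantees need assumptions on the prior, and their constants can be arbitrarily large; see the survey in Slivkins [2019]. The idea that past discoveries can finance geometrically growing exploration comes from this literature. To our knowledge, the worst-case tradeoff between reward and payments with a private history has not been determined before.

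Agents are known to be easier to persuade when they are unsure of their arrival time [Kremer et al. 2014; Bahar et al. 2020; Ramalingam et al. 2026]. Our agents know it exactly, so the principal must create the uncertainty herself and bear its cost.

Our decomposition into jobs rests on the retirement problem of Whittle [1980] and the prevailing charges of Weber [1992]. Kleinberg et al. [2016] use an option interpretation of indices in auction design.

## 2. DEFINITIONS AND PRELIMINARIES

There are $K$ arms, each an independent Markov chain with a known initial state that advances only when pulled. Let $\mu_i(u)\ge0$ be the expected reward of arm $i$ given its state after $u$ pulls. As in Frazier et al. [2014], $(\mu_i(u))_u$ is a martingale. This covers Bayesian learning with arbitrary independent priors.

Write $i_t$ for the arm pulled in round $t=0,1,\dots$, and $\mu_{t,i}$ for the mean of arm $i$ at the start of that round. We scale all discounted sums by $1-\gamma$. The reward of a policy $\mathcal A$ is
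$$R(\mathcal A)=(1-\gamma)\sum_t\gamma^ty_t,\qquad y_t=\mathbb E[\mu_{t,i_t}],$$
and OPT is its supremum. Under any policy, $\mathbb E[\mu_{t,i}]=\mu_i(0)$. Hence $s=\max_i\mu_i(0)$ and $s\le\mathrm{OPT}\le\sum_i\mu_i(0)$. We assume $s>0$.

The principal commits to a randomized policy and to numbers $c_{t,i}\ge0$. Agent $t$ is told only $i_t$, and receives $c_{t,i_t}$ if he complies. The mechanism must be *Bayesian incentive-compatible*:
$$\mathbb E\big[(\mu_{t,i}+c_{t,i}-\mu_{t,j})1_{[i_t=i]}\big]\ge0\quad\text{for all }t,i,j.$$
The least total payment that implements $\mathcal A$ is therefore
$$C(\mathcal A)=(1-\gamma)\sum_t\gamma^t\sum_i\max_j\mathbb E\big[(\mu_{t,j}-\mu_{t,i})1_{[i_t=i]}\big].\tag{1}$$
Richer messages or history-dependent non-negative payments cannot lower this amount, because an agent can always pull $j$ whenever he would have pulled $i$.

Under blind assignment, an agent who declines gets $s$, and the least payment is
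$$C^\circ(\mathcal A)=(1-\gamma)\sum_t\gamma^t(s-y_t)^+\ \le\ C(\mathcal A).\tag{2}$$

An instance is *finite* if every arm has finitely many states.

**LEMMA 2.1.** *For every instance and $\delta>0$, there is a finite instance with the same prior means and with optimum in $[\mathrm{OPT}-\delta,\mathrm{OPT}]$, each of whose policies can be run on the original instance with the same $R$, $C$ and $C^\circ$.*

PROOF. Let $\mathcal F_{i,u}$ be the information in the first $u$ pulls of arm $i$. Choose $H$ and a deterministic policy that earns at least $\mathrm{OPT}-\delta/2$ in its first $H$ rounds. Its decision after a given sequence of arms is measurable with respect to a product $\bigotimes_i\mathcal F_{i,u_i}$. Sets in a product $\sigma$-field can be approximated in probability by finite unions of rectangles, and the means are integrable. So some policy earning at least $\mathrm{OPT}-\delta$ consults only finitely many events of each arm.

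Let $\mathcal F'_{i,u}$ be generated by the events taken from $\mathcal F_{i,v}$ for $v\le u$, and set $\mu'_i(u)=\mathbb E[\mu_i(u)\mid\mathcal F'_{i,u}]$. These independent martingales are constant for $u\ge H$, so they define a finite instance. For any policy of that instance, the tower property shows that $\mathbb E[\mu_{t,j}1_{[i_t=i]}]$ is the same in both instances. □

Now fix a finite instance. The *Gittins index* $G_i(u)\ge\mu_i(u)$ is the largest ratio of expected discounted reward to expected discounted time obtainable by pulling arm $i$ at least once more and then stopping. We use two standard facts [Gittins and Jones 1974; Whittle 1980; Gittins et al. 2011].

- **(G1)** A policy is optimal if and only if it almost surely always pulls an arm of largest index.
- **(G2)** Suppose a single arm may be abandoned at any time for a constant reward $g$ per round. Continuing is optimal when its index is at least $g$, and stopping is optimal when its index is at most $g$.

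Put $\gamma^\infty=0$. For every stopping time $\tau\le\infty$, the martingale property gives
$$\mu_j(0)=\mathbb E\Big[(1-\gamma)\sum_{u<\tau}\gamma^u\mu_j(u)+\gamma^\tau\mu_j(\tau)\Big].\tag{3}$$
The problem in (G2) thus has value $\mu_j(0)+\Delta_j(g)$, where
$$\Delta_j(g)=\max_\tau\mathbb E\big[\gamma^\tau(g-\mu_j(\tau))\big]\ge0.$$
This is the value of an American put option on the arm's mean. Let $\Delta(g)=\min_j\Delta_j(g)$.

*Jobs.* Go through all possible index values $g$ in decreasing order, and for each value go through the arms in a fixed order. For each pair $(g,i)$, create the job "pull arm $i$ as long as its index is at least $g$." Number the jobs $k=1,\dots,J$, with levels $g_1\ge\dots\ge g_J$ and arms $i(k)$. By (G1), executing the jobs in order is optimal. We call this the *Gittins policy*, and write $\hat\mu_{n,j}$ for the mean of arm $j$ in its round $n$.

Set $\tau_{j,1}=0$. For $j=i(k)$, let $\tau_{j,k+1}=\inf\{u:G_j(u)<g_k\}$, and for other $j$ let $\tau_{j,k+1}=\tau_{j,k}$. Each $\tau_{j,k}$ depends on arm $j$ alone. With $N_k=\sum_j\tau_{j,k}$, job $k$ occupies the rounds $N_k\le n<N_{k+1}$. A job may be empty or infinite, and $N_{J+1}=\infty$.

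The index of arm $j$ is at least $g_{k-1}$ before $\tau_{j,k}$, and at most $g_k$ at $\tau_{j,k}$. So (G2) implies:

- **(J)** The time $\tau_{j,k}$ attains $\Delta_j(g_k)$, and also $\Delta_j(g_{k-1})$ if $k\ge2$. When it is finite, $\mu_j(\tau_{j,k})\le g_k$.

Let $i=i(k)$. If $\tau_{i,k+1}<\infty$, put
$$\ell_k=\tau_{i,k+1}-\tau_{i,k},\qquad \pi_k=g_k-\mu_i(\tau_{i,k+1})\in[0,g_k].$$
Otherwise put $\ell_k=\infty$ and $\pi_k=0$. Both variables depend on arm $i$ alone. At the start of job $k$, stopping at once and running the job are both optimal in (G2) with $g=g_k$. Hence, on $\{N_k<\infty\}$,
$$g_k-\hat\mu_{N_k,i}=\mathbb E\big[\gamma^{\ell_k}\pi_k\mid\text{history before round }N_k\big].\tag{4}$$

Finally, define
$$Q_k=\mathbb E[\gamma^{N_k}],\qquad w_k=Q_k-Q_{k+1},\qquad m_k(n)=\mathbb E\big[\hat\mu_{n,i(k)}1_{[N_k\le n<N_{k+1}]}\big].$$
Combining (4) with (3), applied from the start of the job, gives
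$$(1-\gamma)\sum_n\gamma^nm_k(n)=g_kw_k,\qquad\text{and so}\qquad\mathrm{OPT}=\sum_kg_kw_k.\tag{5}$$

## 3. MAIN RESULT AND PROOF

In this section, we define the mechanism and derive Theorems 1.1 and 1.2 from three lemmas.

**Proof of Theorem 1.1.** By (2) and continuity in $\sigma$, the first part follows from the next lemma, proved in Section 6.

**LEMMA 3.1.** *Let $\sqrt b<\sigma<1$ and $\delta>0$. There is an instance with $|s/\mathrm{OPT}-\sigma|\le\delta$ in which every policy with $C^\circ\le b\cdot\mathrm{OPT}$ has*
$$R\le\big(\sigma+(b/\sigma^2)^\sigma-b+\delta\big)\cdot\mathrm{OPT}.$$

For the second part, Lemma 2.1 lets us assume that the instance is finite. Give job $k$ the parameters
$$\sigma_k=1-\frac{\Delta(g_k)}{g_k},\qquad\varepsilon_k=b(1-\sigma_k),$$
with $\sigma_k=1$ if $g_k=0$. One can think of $\sigma_kg_k$ as the value of the agent's best alternative during job $k$. Each ratio $\Delta_j(g)/g=\max_\tau\mathbb E[\gamma^\tau(1-\mu_j(\tau)/g)]$ is non-decreasing in $g$, and is less than 1 if $\mu_j(0)>0$. Therefore $0<\sigma_1\le\dots\le\sigma_J\le1$.

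The principal secretly draws two independent numbers. The first, $U$, is uniform on $(0,1)$. The second, $U'\in[0,1)$, satisfies $\Pr[U'\ge1-x]=(1-\gamma^x)/(1-\gamma)$ for $x\in[0,1]$. It is used only for rounding, and is chosen so that $\mathbb E[\gamma^{\lfloor x+U'\rfloor}]=\gamma^x$ for every real $x$.

If $\sigma_k<1$, define the real number $X_k$ and the *delay* $T_k$ by
$$\gamma^{X_k}=(\varepsilon_k/U)^{\sigma_k},\qquad T_k=\lfloor\max(X_k,0)+U'\rfloor.$$
If $\sigma_k=1$, let $T_k=\infty$. Since $\sigma_k$ is non-decreasing and $\varepsilon_k$ is non-increasing, $T_1\le T_2\le\dots\le T_J$.

The *secretly delayed policy* $\mathrm{SD}_b$ maintains a simulation of the Gittins policy.

- If round $n$ of the simulation belongs to job $k$, it is carried out in real round $n+T_k$.
- All other rounds are *idle*. In an idle round, the simulation stands still, and the principal recommends an arm with the largest simulated mean.

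The $u$-th simulated pull of an arm uses the outcome of its $u$-th real pull, which may have occurred in an earlier idle round. Given $(U,U')$, the recommendations and the real pull counts are determined by what the simulation has seen. By the martingale property, we may therefore replace real means by simulated means in both $R$ and $C$.

Sections 4 and 5 prove the following two lemmas.

**LEMMA 3.2.** $C(\mathrm{SD}_b)\le b\cdot\mathrm{OPT}$.

**LEMMA 3.3.** *There is a random variable $S\in[0,1]$ with $\mathbb E[S]=s/\mathrm{OPT}$ such that $R(\mathrm{SD}_b)\ge\mathbb E[f_b(S)]\cdot\mathrm{OPT}$.*

Together they give the second part of the theorem.

For the asymptotic statement, take $\sigma=(\ln L)/L$ in the first part. Then $(b/\sigma^2)^\sigma=L^{-1}(1+O(\ln^2L/L))$, which gives the upper estimate. In the second part, $f_b(\sigma)\ge\sigma$ disposes of $\sigma\ge1/2$. For $\sigma\le1/2$ and $L'=L+\ln2$,
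$$f_b(\sigma)\ge\sigma+e^{-\sigma L'}-b\ge\frac{1+\ln L'}{L'}-b=\frac{1+\ln L}{L}-O\Big(\frac{\ln L}{L^2}\Big).\qquad\square$$

**Proof of Theorem 1.2.** We first check that $f_b$ is convex for $b\le1/5$. The terms $\sigma$ and $-b\sigma(1-\sigma)$ are convex. The remaining term is $e^{-\phi(\sigma)}$, where $\phi(\sigma)=\sigma L-\sigma\ln(1-\sigma)$. With $z=1/(1-\sigma)$, we have $\phi'\ge L+z-1\ge z+1/2$. Hence $\phi''=z+z^2\le(\phi')^2$, and $e^{-\phi}$ is convex.

Jensen's inequality and Lemmas 2.1, 3.2 and 3.3 now give the first claim. For the second, the tangent at 0 yields $f_b(\sigma)\ge1-\sigma L+(1-b)\sigma$, and the last term absorbs a sufficiently small $\delta$. □

## 4. FROM DELAYS TO INCENTIVES: PROOF OF LEMMA 3.2

Fix a job $k$ with $\sigma_k<1$, and drop the subscript $k$. Write $i=i(k)$, $N=N_k$ and $N'=N_{k+1}=N+\ell$. For $j\ne i$ and any integer $n$, let
$$h_j(n)=\mathbb E\big[(\hat\mu_{n,j}-\hat\mu_{n,i})1_{[N\le n<N']}\big],$$
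which is 0 for $n<0$. The delay is independent of the arms. So in round $t$, this job contributes $\mathbb E[h_j(t-T)]$ to the gain from pulling $j$ when $i$ is recommended.

Optional stopping and (4) give
$$\mathbb E\big[(g-\hat\mu_{\min(n,N'),i})1_{[N\le n]}\big]=\mathbb E\big[\pi\gamma^\ell1_{[N\le n]}\big].$$
Separating the event $N'\le n$, we obtain, for every integer $n$,
$$\mathbb E\big[(g-\hat\mu_{n,i})1_{[N\le n<N']}\big]=\mathbb E\big[\pi\big(\gamma^\ell1_{[N\le n]}-1_{[N'\le n]}\big)\big].\tag{6}$$

We first analyze the *ideal delay* $\tilde T=\lfloor X+U'\rfloor$, which may be negative. Let $F$ be its distribution function, with $F(-\infty)=0$. Since $\Pr[X\le x]=\min(1,\varepsilon\gamma^{-x/\sigma})$, we have $F(x-d)\ge\gamma^{d/\sigma}F(x)$ for all integers $x$ and $d\ge0$. The weighted AM–GM inequality gives $\gamma^d\le1-\sigma+\sigma\gamma^{d/\sigma}$. Therefore
$$0\le\sigma\big(F(x)-F(x-d)\big)\le(1-\gamma^d)F(x)\qquad\text{for }d\in\{0,1,\dots,\infty\}.\tag{7}$$

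The next lemma limits what an agent can infer about arm $j$ from the fact that the job has started.

**LEMMA 4.1.** *Let $\tau=\tau_{j,k}$. For every integer $x$,*
$$\mathbb E\big[F(x-\tau)(\mu_j(\tau)-\sigma g)\big]\le0.$$

PROOF. Let $Y=1-\mu_j(\tau)/g$ if $\tau<\infty$, and $Y=0$ otherwise. By (J), $Y\in[0,1]$ and $\mathbb E[Y\gamma^\tau]=\Delta_j(g)/g\ge1-\sigma$. After division by $g$, the expression in the lemma equals
$$\mathbb E\big[(1-\sigma)(1-Y)F(x-\tau)-\sigma YF(x-\tau)\big].$$
By (7), $F(x-\tau)\le F(x)$ and $\sigma F(x-\tau)\ge(\gamma^\tau-1+\sigma)F(x)$. Applying these bounds to the first and second terms respectively, the expression is at most
$$F(x)\big(1-\sigma-\mathbb E[Y\gamma^\tau]\big)\le0.\qquad\square$$

It follows that a job with the ideal delay would need no payments.

**LEMMA 4.2.** *For all $t$ and all $j\ne i$, $\mathbb E[h_j(t-\tilde T)]\le0$.*

PROOF. During the job, arm $j$ has the constant mean $\nu=\mu_j(\tau_{j,k})\le g$. Put $P=F(t-N)$ and $P'=F(t-N')$, both of which vanish when $N=\infty$. Averaging (6) over $n=t-\tilde T$ gives
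$$\mathbb E[h_j(t-\tilde T)]=\mathbb E\big[(\nu-g+\pi)(P-P')-\pi(1-\gamma^\ell)P\big].$$
Since $(g-\nu)(g-\pi)\ge0$, we have $\nu-g+\pi\le\nu\pi/g$. By (7), $0\le P-P'\le(1-\gamma^\ell)P/\sigma$. Hence
$$\mathbb E[h_j(t-\tilde T)]\le\frac1{\sigma g}\,\mathbb E\big[\pi(1-\gamma^\ell)\cdot F(t-N)(\nu-\sigma g)\big].$$
Condition on the trajectories of all arms other than $j$. This fixes $\pi(1-\gamma^\ell)\ge0$, and makes $t-N=x-\tau_{j,k}$ for a fixed $x\in\mathbb Z\cup\{-\infty\}$. By independence and Lemma 4.1, the conditional expectation is at most 0. □

**Proof of Lemma 3.2.** The real and ideal delays agree outside the event $B=\{U<\varepsilon\}$. On $B$, we have $T=0$ and $\tilde T\le0$.

Let $p(n)=\Pr[N\le n<N']$, so that $-m(n)\le h_j(n)\le gp(n)-m(n)$. By Lemma 4.2,
$$\mathbb E[h_j(t-T)]\le\mathbb E\big[1_B\big(h_j(t)-h_j(t-\tilde T)\big)\big]\le\kappa_k(t),$$
where
$$\kappa_k(t)=\mathbb E\big[1_B\big(gp(t)-m(t)+m(t-\tilde T)\big)\big].$$
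This bound does not depend on $j$. It is also non-negative. Indeed, the job can end only at a mean of at most $g$, so for $n\ge t$ optional stopping gives
$$m(t)=\mathbb E\big[\hat\mu_{\min(n,N'),i}1_{[N\le t<N']}\big]\le m(n)+gp(t).$$

By (5), the discounted sum of $gp(t)-m(t)$ is zero, and that of $m(t-\tilde T)$ is at most $\gamma^{\tilde T}g_kw_k$. Thus
$$(1-\gamma)\sum_t\gamma^t\kappa_k(t)\le g_kw_k\,\mathbb E[1_B\gamma^{\tilde T}]=g_kw_k\int_0^\varepsilon(\varepsilon/u)^\sigma du=\frac{\varepsilon\,g_kw_k}{1-\sigma}=b\,g_kw_k.$$

Idle rounds contribute at most 0 to the gain from any deviation, and jobs with $\sigma_k=1$ are never run. So the $(t,i)$ term of (1) is at most the sum of $\kappa_k(t)$ over the jobs with $i(k)=i$ and $\sigma_k<1$. Summing and using (5) gives $C(\mathrm{SD}_b)\le b\cdot\mathrm{OPT}$. □

## 5. THE COST OF WAITING: PROOF OF LEMMA 3.3

Let $T_0=0$ and $D_k=\mathbb E[\gamma^{T_k}]$. For $\sigma_k<1$,
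$$D_k=\varepsilon_k+\int_{\varepsilon_k}^1(\varepsilon_k/u)^{\sigma_k}du,\qquad\text{so}\qquad\sigma_k+(1-\sigma_k)D_k=f_b(\sigma_k).\tag{8}$$

Define $A_k=\max_j\mathbb E[\gamma^{N_k}\mu_j(\tau_{j,k})]$, so that $A_1=s$ and $A_{J+1}=0$. Job $k$ earns $g_kw_kD_k$. The idle rounds $N_k+T_{k-1}\le t<N_k+T_k$ earn at least $A_k(D_{k-1}-D_k)$. Summation by parts gives
$$R(\mathrm{SD}_b)\ge s+\sum_ke_kD_k,\qquad\text{where }e_k=g_kw_k-A_k+A_{k+1}.\tag{9}$$

By (5), $\sum_ke_k=\mathrm{OPT}-s$. Moreover, $e_k\ge0$. To see this, let $j$ attain $A_k$. The martingale property gives
$$A_k=\mathbb E\Big[(1-\gamma)\sum_{N_k\le n<N_{k+1}}\gamma^n\hat\mu_{n,j}\Big]+\mathbb E\big[\gamma^{N_{k+1}}\mu_j(\tau_{j,k+1})\big].$$
The first term is at most $g_kw_k$, by (5) if $j=i(k)$ and by (J) otherwise. The second is at most $A_{k+1}$.

Let $r$ be the number of jobs with $\sigma_k<1$. At the lowest level, never stopping is optimal in (G2), so $\Delta(g_J)=0$ and $r<J$. Some arm has $\Delta_j(g_{r+1})=0$. By (J) and independence, this implies
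$$A_{r+1}\ge g_{r+1}Q_{r+1}\ge\sum_{k>r}g_kw_k.$$
On the other hand, $\sum_{k>r}g_kw_k-A_{r+1}=\sum_{k>r}e_k\ge0$. Therefore
$$e_k=0\text{ for }k>r,\qquad A_{r+1}=g_{r+1}Q_{r+1}=\sum_{k>r}g_kw_k.\tag{10}$$

For $1\le k\le r$, put $z_k=1/(1-\sigma_k)=g_k/\Delta(g_k)$, and let $z_0=0$. The key step is the following bound.

**LEMMA 5.1.** $\sum_{k\le r}e_kz_k\le\mathrm{OPT}$.

PROOF. Assume $r\ge1$. For $k\le r$, every $\Delta_j(g_k)$ is positive, so $Q_k>0$ by (J). Let $a_k=A_k/Q_k$. We claim that
$$\sum_{l\le k}a_l(z_l-z_{l-1})\ge g_k(z_k-1)\qquad\text{for }1\le k\le r.\tag{11}$$
For $k=1$ this is an equality, since $a_1=s$ and $\Delta(g_1)=g_1-s$.

For $k\ge2$, let $j$ attain $\Delta(g_k)$, and write
$$\tau=\tau_{j,k},\qquad q=\mathbb E[\gamma^\tau]\in(0,1],\qquad a=\mathbb E[\gamma^\tau\mu_j(\tau)]/q.$$
Independence gives $a\le a_k$. By (J), $\Delta(g_k)=q(g_k-a)$ and $\Delta(g_{k-1})\le q(g_{k-1}-a)$. Hence
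$$(g_{k-1}-a)z_{k-1}-(g_k-a)z_k\ge\frac{g_{k-1}-g_k}{q}\ge g_{k-1}-g_k.$$
Rearranging, and using $a_k\ge a$ and $z_k\ge z_{k-1}$, we get
$$a_k(z_k-z_{k-1})\ge g_k(z_k-1)-g_{k-1}(z_{k-1}-1).$$
This proves (11) by induction.

Now substitute $A_l=a_l\big(Q_{r+1}+\sum_{k=l}^rw_k\big)$ and exchange the order of summation. By (11), and because $g_rQ_{r+1}\ge A_{r+1}$ by (10),
$$\sum_{l\le r}A_l(z_l-z_{l-1})\ge\sum_{k\le r}g_kw_k(z_k-1)+A_{r+1}(z_r-1).$$
Consequently,
$$\sum_{k\le r}e_kz_k=\sum_{k\le r}g_kw_kz_k-\sum_{l\le r}A_l(z_l-z_{l-1})+A_{r+1}z_r\le\sum_{k\le r}g_kw_k+A_{r+1}.$$
The right-hand side equals OPT by (5) and (10). □

**Proof of Lemma 3.3.** Let $S$ take the value $\sigma_k$ with probability $e_kz_k/\mathrm{OPT}$ for each $k\le r$, and the value 1 with the remaining probability. By Lemma 5.1, this is a distribution. We have $\mathbb E[1-S]=\sum_ke_k/\mathrm{OPT}=1-s/\mathrm{OPT}$. Since $f_b(1)=1$, equations (8)–(10) give
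$$\frac{R(\mathrm{SD}_b)}{\mathrm{OPT}}\ge\mathbb E[S]+\sum_{k\le r}\frac{e_kz_k}{\mathrm{OPT}}\big(f_b(\sigma_k)-\sigma_k\big)=\mathbb E[f_b(S)].\qquad\square$$

## 6. AN ASYMPTOTICALLY MATCHING BOUND: PROOF OF LEMMA 3.1

We use the "diamonds in the rough" instances of Frazier et al. [2014], with a new analysis for private histories. One *safe* arm always pays $\sigma$. Each of $n$ *risky* arms has a fixed value, revealed when the arm is first pulled, or *opened*. The value is $M(1-\gamma)$ with probability $1/M$, and 0 otherwise. We take $\gamma>1-\sigma$, so that $s=\sigma$.

An unopened arm has index $(1-\gamma)/(1-\gamma+\gamma/M)$, which exceeds $\sigma$ for large $M$. The optimal policy then opens arms until it finds a success. As $M\to\infty$, its expected reward in round $t$ tends to $(1-\gamma)(t+1)$ for $t<n$, and to $(1-\gamma)n+\sigma$ afterwards. So for fixed $\gamma$, we can choose $n$ and $M$ to make OPT arbitrarily close to $(1-\gamma)^2\sum_t\gamma^t(t+1)=1$.

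Consider any policy, and let $p_t$ be the probability that it opens an arm in round $t$. The decision to open an arm is independent of that arm's value, which has mean $1-\gamma$. Therefore
$$y_t-\sigma\le(1-\gamma)\sum_{u\le t}p_u-\sigma p_t.\tag{12}$$

We combine these inequalities with suitable weights. Let $\zeta=1-(1-\gamma)/\sigma\in(0,\gamma)$, fix an integer $\ell\ge1$, and define
$$d_t=\begin{cases}\gamma^\ell\zeta^{t-\ell}/\sigma,&t<\ell,\\ \gamma^t,&t\ge\ell,\end{cases}\qquad\qquad1+\lambda=\frac{(\gamma/\zeta)^\ell}{\sigma}.$$
Then $\gamma^t\le d_t\le(1+\lambda)\gamma^t$. Hence $\gamma^t(v-\lambda(-v)^+)\le d_tv$ for every real $v$.

The tail sums $H_t=(1-\gamma)\sum_{u\ge t}d_u$ equal $\gamma^t$ for $t\ge\ell$. By backward induction, they equal $\sigma d_t$ for $t<\ell$. Taking $v=y_t-\sigma$ and using (12),
$$R-\sigma-\lambda C^\circ\le(1-\gamma)\sum_td_t(y_t-\sigma)\le(1-\gamma)\sum_tp_t(H_t-\sigma d_t)\le(1-\sigma)\gamma^\ell.$$
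If $C^\circ\le b\cdot\mathrm{OPT}$, it follows that
$$\frac R{\mathrm{OPT}}\le\frac{\sigma+(1-\sigma)\gamma^\ell}{\mathrm{OPT}}+\lambda b.$$

Let $\beta=b/\sigma^2<1$. Send $\gamma\to1$, choosing $\ell$ so that $\zeta^\ell\to\beta$, and $n,M$ so that $\mathrm{OPT}\to1$. Since $\ln\gamma/\ln\zeta\to\sigma$, we get $\gamma^\ell\to\beta^\sigma$ and $\lambda b\to\sigma\beta^\sigma-b$. The bound tends to $\sigma+\beta^\sigma-b$. □

*Remark 6.1.* The proof uses only $C^\circ$. Thus Theorem 1.1 also holds for $\rho^\circ$: for small budgets, hiding the assigned arm adds asymptotically nothing to hiding the history.

## 7. THE PRICE OF THE FULL OPTIMUM: PROOF OF THEOREM 1.3

We first show that the optimal policy never expects much more from the future than it currently earns. Fix a finite instance, scaled so that $\mathrm{OPT}=1$. Let $y_t$ be the expected reward of the Gittins policy in round $t$, and let $V_t=(1-\gamma)\sum_{u\ge t}\gamma^{u-t}y_u$.

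**LEMMA 7.1.** *For every $t$, $0\le V_t-y_t\le\gamma$.*

PROOF. Condition on the history before round $t$, and let $i=i_t$. Pulling $i$ forever earns $\hat\mu_{t,i}$, which gives the first inequality.

In the optimal continuation, arm $i$ contributes at most $\hat\mu_{t,i}$, because its mean is a non-negative martingale. The other arms are not pulled in round $t$. They contribute at most $\gamma W$, where $W$ is the optimal value of those arms alone from their current states. (A policy for them can simulate arm $i$ and skip its pulls.) It remains to show that $\mathbb E[W]\le1$.

Consider the family of running minima $\min_{v\le u}G_j(v)$, over all $j$ and $u$. The level of the job running in round $n$ is the $(n+1)$-st largest member $\Gamma_n$ of this family. So (5) is Weber's [1992] formula $\mathrm{OPT}=(1-\gamma)\sum_n\gamma^n\mathbb E[\Gamma_n]$.

In round $t$, the index of each arm $j\ne i$ equals its running minimum. The same formula therefore expresses $W$ as a conditional expectation in terms of a subfamily of the original family. The $(n+1)$-st largest member of a subfamily is at most $\Gamma_n$. Hence $\mathbb E[W]\le\mathrm{OPT}=1$. □

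**Proof of Theorem 1.3.** *Sufficiency of $1/e$.* Put $\theta_t=(V_t-y_t)/\gamma\in[0,1]$ and $x_t=V_t-1$. From $V_t=(1-\gamma)y_t+\gamma V_{t+1}$, we obtain
$$x_0=0,\qquad x_{t+1}=x_t+(1-\gamma)\theta_t,\qquad y_t=1+x_{t+1}-\theta_t.$$
Since $s\le1$, we have $(s-y_t)^+\le(\theta_t-x_{t+1})^+\le\theta_t(1-x_{t+1})^+$. Also, $\gamma^t\le e^{-(1-\gamma)t}\le e^{-x_t}$. Thus
$$C^\circ\le\sum_te^{-x_t}(x_{t+1}-x_t)(1-x_{t+1})^+.$$
For $0\le x\le x'\le1$, the inequality $e^{-(x'-x)}\ge1-(x'-x)$ gives
$$e^{-x}(x'-x)(1-x')\le x'e^{-x'}-xe^{-x}.$$
The sum therefore telescopes to at most $\max_xxe^{-x}=1/e$. By Lemma 2.1, $\rho^\circ(1/e)=1$.

*Necessity.* Take the instance of Section 6, but give risky arm $i$ the success value $M(1-\gamma)+1/i$. For large $M$, (G1) shows that the optimal policy is unique. It opens arms $1,\dots,n$ in order and stays with the first success, or with the safe arm if there is none.

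In round $t<n$, a recommendation of arm $t+1$ reveals that this arm is unopened. As $M\to\infty$, that recommendation has probability tending to 1. Letting $M\to\infty$ and then $n\to\infty$, we get $\mathrm{OPT}\to1$ and
$$\liminf C\ge\sigma-(1-\gamma),\qquad C^\circ\to(1-\gamma)\sum_t\gamma^t\big(\sigma-(1-\gamma)(t+1)\big)^+.$$
As $\gamma,\sigma\to1$, these quantities tend to 1 and to $\int_0^1e^{-x}(1-x)\,dx=1/e$. So for $b<1$ there is a finite instance whose unique optimal policy has $C>b\cdot\mathrm{OPT}$. For $b<1/e$, there is one with $C^\circ>b\cdot\mathrm{OPT}$.

In a finite instance, each suboptimal action loses at least a fixed positive amount of continuation value. Policies whose rewards tend to OPT therefore agree with the optimal policy, over any fixed number of rounds, with probability tending to 1. By Fatou's lemma, their payments eventually exceed $b\cdot\mathrm{OPT}$ as well. This gives $\rho^*(b)<1$ for $b<1$, and $\rho^\circ(b)<1$ for $b<1/e$. □

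## 8. CONCLUSIONS

Money and secrecy are strong complements in incentivized exploration. With a public history, the principal pays for every experiment. With a private history, a small payment starts the process and the discoveries finance the rest. We showed that this works for all independent priors, and determined the resulting worst-case guarantee through its second-order term as $b\to0$.

We have not determined $\rho^*(b)$ exactly at a fixed $b$, and Table I shows the remaining gap. For large budgets, our explicit guarantee is weaker than $2\sqrt b-b$, which the principal can always obtain by publishing the history. Our mechanism never changes the order of the Gittins policy, so trying some arms ahead of their turn is a natural way to seek improvements.

The mechanism also relies on agents not seeing earlier recommendations, which could reveal the delay. It would be interesting to know how much of the exponential saving survives when the history leaks gradually.
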